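\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{A Logarithmic Preview Is Necessary and Sufficient for a Weak UAV to Balance a Bar on an Arbitrarily Accelerating UGV}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a rigid bar, in two or three dimensions, that is hinged on an Unmanned Ground Vehicle (UGV) and held at its tip by an Unmanned Aerial Vehicle (UAV) with saturated thrust and torque. The UGV follows an arbitrary trajectory on flat ground, with acceleration at most $a_{max}$, and announces it a fixed time in advance. Let $Mg$ be the thrust needed to lift the bar, $\omega$ the natural frequency of the bar, and $U_{max}\le M\min(a_{max},g)$ the available thrust. It is proved that, starting upright and at rest, the shortest preview with which the UAV can always prevent a fall is
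\[
\frac1\omega\left(\log\frac{M\min(a_{max},g)}{U_{max}}+O(1)\right),
\]
where the remainder is bounded in terms of the normalized torque limit only. The result holds for the nonlinear model and includes $a_{max}=\infty$. With a finite preview, an arbitrarily weak UAV therefore puts no limit on the acceleration of the UGV. The proof rests on a decay estimate for Whitney's inverted pendulum that is uniform over all horizontal motions of the pivot. The same control law reaches every strictly attainable inclination. Without the UAV, it lets the UGV track arbitrary references with an error that is exponentially small in the preview.
\end{abstract}

\section{Introduction}

A ground vehicle can carry loads far beyond the thrust of a multirotor, and a multirotor can act on points that a ground vehicle cannot reach. With robotic construction in mind, Nguyen and Garone \cite{NG} combined the two: an Unmanned Ground Vehicle (UGV) moves the foot of a bar while an Unmanned Aerial Vehicle (UAV) sets its inclination. The scheme was developed further and tested in \cite{NCG}. When the UAV cannot lift the bar, the bar is an inverted pendulum shaken by the UGV. In \cite{NG} the acceleration of the UGV is treated as a disturbance, and a Reference Governor holds the set-points back when the constraints are at risk. This leaves open how much the weakness of the UAV must restrict the UGV.

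If the whole future of the UGV is known and the initial state can be chosen, no thrust is needed. This is Whitney's problem \cite{CR}. The existence of non-falling motions is established in \cite{HSF,Pol,BK}, and that of periodic ones in \cite{CT,Srz}. In the plane, Hauser, Saccon and Frezza \cite{HSF} proved an exponential dichotomy for an associated linear system. Stepanov and Skvortsov \cite{SS} pointed out that the planar non-falling motion is unique and only weakly sensitive to distant boundary data.

The case of a finite preview belongs to the theory of nonminimum-phase tracking. For linear systems, the benefit of preview is governed by the unstable zeros \cite{MCF}. For nonlinear systems, stable inversion \cite{DCP}, its application to the spherical pendulum \cite{LNM}, and its finite-preview version \cite{ZD} treat the internal dynamics as a sufficiently small perturbation of a hyperbolic linear system. These arguments do not cover maneuvers in which the bar swings quickly and comes close to the ground.

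This paper determines the required preview up to an additive constant, with no smallness assumption on the maneuver, in two and three dimensions, and under both UAV saturations. The constant does not depend on the acceleration of the UGV. To the best of the author's knowledge, no such uniform bound was known, even for the planar cart and pendulum. No novelty is claimed for the existence of non-falling motions or for their uniqueness in the plane.

After the model and the main theorem are stated, the non-falling motions of the bar are compared in a hyperbolic metric. A predictive control law is then introduced and analyzed, first for an ideal attitude and then under the torque limit. Next, a matching lower bound on the preview is derived. Finally, the law is applied to the UGV alone. The longer proofs are collected in the appendices.

\section{Notations}

The ambient dimension is $d\in\{2,3\}$ and $e_v$ is the upward unit vector. For a vector $p$, let $p_v:=p\cdot e_v$, and call $p$ horizontal if $p_v=0$. Signals are measurable and locally bounded, their suprema and limits are essential ones, and differential relations hold almost everywhere. A constant is \emph{absolute} if it depends on no parameter or signal.

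\begin{definition}
Let $\Sp:=\{p\in\mathbb{R}^d:|p|=1,\ p_v>0\}$. A curve on the unit sphere is \emph{upright} on an interval if it lies in $\Sp$ throughout that interval.
\end{definition}

\begin{definition}
The \emph{separation} of $p,q\in\Sp$ is
\begin{equation}
y(p,q):=\frac{|p-q|}{\sqrt{p_vq_v}}.
\end{equation}
\end{definition}

With the line element $|dp|/p_v$, the set $\Sp$ is the hemisphere model of the hyperbolic line or plane. Its distance $D$ satisfies $y=2\sinh(D/2)\ge D$. Its closed balls are homeomorphic to closed Euclidean balls, and any two points are joined by a unique geodesic that depends smoothly on them.

\section{Problem Statement}

The foot of a bar is attached by an ideal joint to a UGV at the horizontal position $x$. Its tip is attached by an ideal joint to the center of mass of a UAV of mass $m_u$. The bar has length $L$, mass $m_b$ and transverse inertia $\mathcal{I}_b$, and its center of mass lies at distance $d_G$ from the foot. For $d=3$ the bar is slender, so that its axial inertia is neglected. As in \cite{NG}, set
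\[
M=\frac{m_bd_G}{L}+m_u,\qquad \mathcal{I}_0=\frac{m_bd_G^2+\mathcal{I}_b}{L}+m_uL .
\]
Let $n$ be the unit vector along the bar. Let $R$, $\Omega$ and $J$ be the attitude, body angular velocity and inertia matrix of the UAV. Then
\begin{equation}\label{phys}
\begin{cases}
\mathcal{I}_0\ddot n=\lambda n-M(ge_v+\ddot x)+u_1Re_v\\
\dot R=R\hat\Omega,\quad J\dot\Omega+\Omega\times J\Omega=u_2,
\end{cases}
\end{equation}
where the multiplier $\lambda$ enforces $|n|=1$. For $d=2$ the UAV rotates in the plane, and (\ref{phys}) gives the object and attitude equations of \cite{NG}. The limits are
\begin{equation}\label{sat}
0\le u_1\le U_{max},\quad |u_2|\le T_{max},\quad |\ddot x|\le a_{max}.
\end{equation}
The UGV announces its trajectory a time $T_p$ in advance and is assumed to follow it.

Let $\omega:=\sqrt{Mg/\mathcal{I}_0}$. From now on, time is measured in units of $1/\omega$, acceleration in units of $g$, force in units of $Mg$, and torque in units of $\|J\|\omega^2$. The parameters become
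\[
U=\frac{U_{max}}{Mg},\quad Q=\frac{T_{max}}{\|J\|\omega^2},\quad A=\frac{a_{max}}{g},\quad T=\omega T_p .
\]
With $a:=\ddot x$ and $f:=u_1Re_v$, the bar obeys
\begin{equation}\label{pend}
\ddot n=\lambda n-\gamma,\qquad \lambda=\gamma\cdot n-|\dot n|^2,
\end{equation}
with the \emph{forcing} $\gamma=e_v+a-f$. Equation (\ref{pend}) is considered on the whole sphere. Its solutions exist for all time because $|\dot n|$ changes at a rate of at most $|\gamma|$. The height $z:=n_v$ satisfies
\begin{equation}\label{height}
\ddot z=\lambda z-\gamma_v .
\end{equation}

\begin{definition}
A horizontal signal $a$ on $[0,\infty)$ is \emph{admissible} if $|a|\le A$ and $a=0$ on $[0,T]$, so that the first move is also announced. A \emph{strategy with preview $T$} assigns to each admissible $a$ inputs with $0\le u_1\le U$ and $|u_2|\le Q$, in such a way that the inputs on $[0,t]$ depend only on $a$ on $[0,t+T]$. It is \emph{safe} if $n$ is upright on $[0,\infty)$ for every admissible $a$.
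\end{definition}

The \emph{rest state} is $n=e_v$, $\dot n=0$, $Re_v=e_v$, $\Omega=0$. The main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $A\in(0,\infty]$, $Q>0$ and $0<U\le\mu:=\min(A,1)$.
\begin{enumerate}[(i)]
\item If $T\ge\log(\mu/U)+2\log(1+1/Q)+C$, there is a strategy with preview $T$ that is safe from the rest state.
\item If $0\le T\le\log(\mu/U)-\log30$, no strategy with preview $T$ is safe from any initial state.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section \ref{secUAV} and part (ii) in Section \ref{secLower}.

\section{Attainable Motions of the Bar}

This section concerns (\ref{pend}) for an arbitrary forcing with $\gamma_v\ge1$. No bound is placed on its horizontal part.

A solution cannot graze the ground:
\begin{equation}\label{graze}
z\ge0\text{ on }[t_0,t_1]\ \Longrightarrow\ z>0\text{ on }(t_0,t_1).
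\end{equation}
Indeed, at an interior zero one would have $\dot z=0$, while (\ref{height}) gives $\ddot z\le-1/2$ nearby.

The next Lemma adapts the weighted maximum principle of J\"ager and Kaul for harmonic maps \cite{JK}. Its key feature is that a common horizontal forcing cancels out.

\begin{lemma}\label{comp}
Let $n,\tilde n$ be upright solutions with forcings $\gamma,\tilde\gamma$, where $\gamma_v=\tilde\gamma_v\ge1$. Put $y=y(n,\tilde n)$ and $h=\sqrt{n_v\tilde n_v}$.
\begin{enumerate}[(i)]
\item Wherever $y>0$,
\begin{equation}\label{key}
\frac{d}{dt}(h^2\dot y)\ge h\,(y-|\gamma-\tilde\gamma|).
\end{equation}
\item On any interval $[t_0,t_1]$,
\[
y\le\max\Big(y(t_0),\,y(t_1),\,\sup_{[t_0,t_1]}|\gamma-\tilde\gamma|\Big).
\]
\item If $\tilde n$ is constant and $y$ is bounded on $[0,\infty)$, then $\limsup_{t\to\infty}y\le\limsup_{t\to\infty}|\gamma-\tilde\gamma|$.
\end{enumerate}
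\end{lemma}
\begin{proof}
See Appendix \ref{appComp}.
\end{proof}

The existence argument below is the variational one, as in \cite{BK}.

\begin{proposition}\label{bvp}
Let $\gamma_v\ge1$. Any two points of $\Sp$ are joined on $[t_0,t_1]$ by exactly one upright solution. If $t_1-t_0\ge1$, its speed is bounded in terms of $\sup_{[t_0,t_1]}|\gamma|$ only.
\end{proposition}
\begin{proof}
Uniqueness follows from Lemma \ref{comp}(ii). The action $\int(|\dot n|^2/2-\gamma\cdot n)\,dt$ attains its minimum among $H^1$ curves on the sphere with the given ends. Replacing $z$ by $|z|$ does not increase it, so some minimizer has $z\ge0$. This minimizer solves (\ref{pend}) and is upright by (\ref{graze}).

It also minimizes the action on each subinterval of unit length. There, comparison with an arc of a great circle gives $\int|\dot n|^2dt\le\pi^2+4\sup|\gamma|$. The speed bound follows, since $|\dot n|$ changes at a rate of at most $|\gamma|$.
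\end{proof}

The following estimate depends neither on the forcing nor on the boundary data. The latter feature is of Keller--Osserman type \cite{Kel,Oss}.

\begin{proposition}\label{decay}
Let $n,\tilde n$ be upright solutions on $[t-S,t+S]$, $S\ge2$, with the same forcing and $\gamma_v\ge1$. Then
\begin{equation}
y(n(t),\tilde n(t))\le4e^{2-S}.
\end{equation}
\end{proposition}
\begin{proof}
Take $t=0$ and suppose $y(0)>0$. Reversing time if needed, assume $\dot y(0)\ge0$. By (\ref{key}), $h^2\dot y$ and $y$ increase strictly on $[0,S]$. Hence $E:=h^2y\dot y$ is positive on $(0,S]$, and
\[
\dot E\ge\frac{E^2}{h^2y^2}+hy^2 .
\]
This has three consequences:
\[
\dot E\ge\frac{E^2}{4},\qquad \dot E\ge2E,\qquad \dot E\ge3\Big(\frac{E^2y(0)^2}{4}\Big)^{1/3}.
\]
The first uses $hy=|n-\tilde n|\le2$. The second uses the arithmetic-geometric mean inequality and $h\le1$. The third uses the same inequality after splitting $hy^2$ into two halves.

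Integrating the first over $[S-\frac12,S]$ gives $E(S-\frac12)\le8$. The second then gives $E(\frac32)\le8e^{-2(S-2)}$. The third gives $E(\frac32)\ge\frac{27}{32}y(0)^2$, and the claim follows.
\end{proof}

\begin{corollary}
For every forcing on $\mathbb{R}$ with $\gamma_v\ge1$, exactly one solution is upright on $\mathbb{R}$. If two such forcings agree on $[t-S,t+S]$, $S\ge2$, these solutions differ at time $t$ by at most $4e^{2-S}$.
\end{corollary}
\begin{proof}
The upright solutions on $[-j,j]$ with both ends at $e_v$ have locally uniformly bounded speeds by Proposition \ref{bvp}. A subsequence converges to a solution on $\mathbb{R}$, which is upright by (\ref{graze}). The rest follows from Proposition \ref{decay} and $|p-q|\le y(p,q)$.
\end{proof}

\section{Control Architecture}

The UGV moves freely and transmits its plan. The thrust is split as $f=\bar f-\ddot\xi$, where $\bar f$ is a nominal thrust fixed beforehand and $\xi$ is a horizontal correction. From now on $\gamma:=e_v+a-\bar f$ denotes the nominal forcing, so that the bar is driven by $\gamma+\ddot\xi$. A motion driven by $\gamma$ alone is called \emph{uncorrected}. Writing the correction as a second derivative will allow either vehicle to produce it.

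The correction is updated at the times $t_k=k\Delta$, where $\Delta\ge3$ is an absolute constant fixed in Lemma \ref{sens}. Let $\HH$ be the Hilbert space of horizontal functions of class $H_0^5(0,\Delta)$, extended by zero. Its norm is scaled so that
\[
\sup|\xi^{(j)}|\le\|\xi\|,\qquad j=0,\dots,4 .
\]
Concatenations of elements of $\HH$ are of class $C^4$.

Let $\bar n\in\Sp$ be the desired direction. At time $t_k$, the controller measures $(n,\dot n)$. For $\xi\in\HH$, let $m$ be the motion predicted from this state under $\gamma+\ddot\xi(\cdot-t_k)$. The controller solves
\begin{equation}\label{mpc}
\min_{\xi\in\HH}\|\xi\|\quad\text{s.t.}\quad
\begin{cases}
m\text{ is upright on }[t_k,t_k+T]\\
m(t_k+T)=\bar n,
\end{cases}
\end{equation}
and applies a minimizer $\xi_k$ on $[t_k,t_{k+1}]$. Ties are broken by any fixed rule. The corresponding $m$ is called the $k$th \emph{plan}.

If (\ref{mpc}) is feasible, its minimum is attained. Indeed, a minimizing sequence has a weakly convergent subsequence along which $\ddot\xi$ converges uniformly, and the limit motion is upright by (\ref{graze}).

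This is predictive control with a terminal equality constraint \cite{MRRS}. The difficulty is to show that it stays feasible, at a cost of order $e^{-T}$, whatever the UGV announces next.

\section{UAV Control}\label{secUAV}

\subsection{Ideal Attitude Dynamics}

Suppose first that $f$ can be assigned directly and that $\gamma_v\ge1$. The first step is a controllability estimate that is uniform over all upright motions.

\begin{lemma}\label{sens}
There are absolute constants $\Delta\ge3$ and $C_1$ with the following property. Let $n$ be an upright solution on $[0,s]$, $s\ge\Delta$, for any forcing whose vertical part is at least $1$. Let $\mathcal{L}\xi$ be the first variation of $n(s)$ when $\ddot\xi$ is added to the forcing and the initial state is fixed. Then every vector $v$ tangent at $n(s)$ equals $\mathcal{L}\xi$ for some $\xi\in\HH$ with
\[
\|\xi\|\le C_1e^{-s}\,|v|/z(s).
\]
\end{lemma}
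\begin{proof}
See Appendix \ref{appSens}.
\end{proof}

A horizontal correction does not change the vertical forcing, so Lemma \ref{sens} remains valid after any correction that keeps the motion upright. It can therefore be integrated along a path, as in the continuation method \cite{Sus}.

\begin{lemma}\label{steer}
Suppose that the uncorrected motion from a given state is upright on $[0,s]$, $s\ge\Delta$, and ends at $p_0$. There is a continuous map $p\mapsto\xi_p$ from $\Sp$ to $\HH$, with
\[
\|\xi_p\|\le C_1e^{-s}D(p,p_0),
\]
such that the motion $n_p$ from the same state under $\gamma+\ddot\xi_p$ is upright on $[0,s]$ and ends at $p$.
\end{lemma}
\begin{proof}
Let $\mathcal{O}\subset\HH$ be the open set of corrections giving an upright motion on $[0,s]$, and let $\Psi:\mathcal{O}\to\Sp$ be the smooth endpoint map. Use the horizontal coordinates as a global chart of $\Sp$. By Lemma \ref{sens}, $d\Psi(\xi)$ is onto. Its minimum-norm right inverse $K(\xi)$ is smooth in $\xi$ and has norm at most $C_1e^{-s}$ for the hyperbolic metric.

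Let $c_p:[0,1]\to\Sp$ be the geodesic from $p_0$ to $p$, and solve in $\mathcal{O}$
\[
\frac{d\xi}{d\sigma}=K(\xi)\frac{dc_p}{d\sigma},\qquad \xi|_{\sigma=0}=0 .
\]
Along the solution, $\Psi(\xi)=c_p(\sigma)$ and $\|d\xi/d\sigma\|\le C_1e^{-s}D(p,p_0)$. If the solution exists on $[0,\sigma_*)$ with $\sigma_*\le1$, it therefore has a limit in $\HH$ at $\sigma_*$. The limit motion has $z\ge0$ and both ends in $\Sp$, so the limit lies in $\mathcal{O}$ by (\ref{graze}). Hence the solution extends to $[0,1]$. Its final value $\xi_p$ depends continuously on the parameter $p$.
\end{proof}

Set $s:=T-\Delta-2$ and $\varepsilon:=C_1e^{-s}$. Fix an absolute constant $T_0$ such that $T\ge T_0$ implies $s\ge\Delta+2$ and $\varepsilon\le1/6$. Define the horizontal signal
\begin{equation}
b:=\gamma-(\gamma_v/\bar n_v)\,\bar n .
\end{equation}
The constant $\bar n$ solves (\ref{pend}) with the forcing $\gamma-b$, so Lemma \ref{comp} applies with $\tilde n=\bar n$.

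\begin{lemma}\label{feas}
Let $T\ge T_0$. Suppose that the uncorrected motion $o$ from the state at $t_k$ is upright on $[t_k,t_k+T-\Delta]$, with $y(o,\bar n)\le\bar y$ there. Let $b_k:=\sup_{[t_k,t_k+T]}|b|$. Then (\ref{mpc}) is feasible and
\begin{equation}\label{cost}
\|\xi_k\|\le2\varepsilon\min(2,\ \bar y+b_k).
\end{equation}
\end{lemma}
\begin{proof}
Shift time so that $t_k=0$, and apply Lemma \ref{steer} with $p_0=o(s)$. By Proposition \ref{bvp}, there is a unique upright solution $m_p$ on $[0,T]$ with forcing $\gamma+\ddot\xi_p$ and
\[
m_p(0)=n(0),\qquad m_p(T)=\bar n .
\]
By Lemma \ref{comp}(ii), it depends continuously on $p$. It remains to choose $p$ so that its initial velocity is the measured one.

On $[s-2,s+2]\subset[\Delta,T-\Delta]$, both $m_p$ and $o$ are upright solutions with forcing $\gamma$. Proposition \ref{decay} gives $D(m_p(s),p_0)\le4$. Thus $p\mapsto m_p(s)$ maps the closed ball of radius $4$ about $p_0$ into itself, and it has a fixed point $p$ by Brouwer's theorem.

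For this $p$, the upright solutions $m_p$ and $n_p$ agree at the times $0$ and $s$, so they coincide on $[0,s]$. In particular $\dot m_p(0)=\dot n(0)$. Hence $\xi_p$ is feasible, and $\|\xi_p\|\le4\varepsilon$.

Moreover, $D(p,p_0)\le y(p_0,\bar n)+y(p,\bar n)$, so Lemma \ref{comp}(ii) gives
\[
\|\xi_p\|\le\varepsilon\big(\bar y+\max(\bar y,\ b_k+\|\xi_p\|)\big).
\]
Since $\varepsilon\le1/2$, it follows that $\|\xi_p\|\le2\varepsilon(\bar y+b_k)$. Finally, $\|\xi_k\|\le\|\xi_p\|$.
\end{proof}

\begin{proposition}\label{loop}
There is an absolute constant $C_0$ with the following property. Let $\gamma_v\ge1$ and $T\ge T_0$. Suppose that the uncorrected motion $o$ from the initial state is upright on $[0,T]$, and let
\[
B:=\max\Big(\sup_{t\ge0}|b|,\ \tfrac12\max_{[0,T]}y(o,\bar n)\Big)\in[0,\infty].
\]
\begin{enumerate}[(i)]
\item Problem (\ref{mpc}) is always feasible, the bar is upright on $[0,\infty)$, and
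\[
|\xi^{(j)}|\le C_0e^{-T}\min(B,1),\qquad j=0,\dots,4 .
\]
\item If $\gamma$ is bounded and $b\to0$, then $n\to\bar n$, $\dot n\to0$ and $\|\xi_k\|\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
On $[t_{k+1},t_k+T]$, the $k$th plan is the uncorrected motion from the state at $t_{k+1}$. Hence Lemma \ref{feas} applies at every step, the bar stays upright, and $\|\xi_k\|\le4\varepsilon$.

Let $y_k$ be the maximum of $y(\cdot,\bar n)$ along the $k$th plan, and let $y_{-1}:=\max_{[0,T]}y(o,\bar n)$. By (\ref{cost}) and Lemma \ref{comp}(ii),
\begin{equation}\label{rec}
\begin{aligned}
\|\xi_k\|&\le2\varepsilon(y_{k-1}+b_k),\\
y_k&\le\max\big(y(n(t_k),\bar n),\ b_k+\|\xi_k\|\big).
\end{aligned}
\end{equation}
Also $y(n(t_k),\bar n)\le y_{k-1}$. If $y_{k-1}\le2B$, then $\|\xi_k\|\le6\varepsilon B\le B$ and $y_k\le2B$. By induction, (i) holds with $C_0=6C_1e^{\Delta+2}$.

In case (ii), $B$ is finite, and so is $y_\infty:=\limsup y_k$. The first line of (\ref{rec}) gives $\limsup\|\xi_k\|\le y_\infty/3$. Lemma \ref{comp}(iii) then gives $\limsup y(n(t),\bar n)\le y_\infty/3$. The second line of (\ref{rec}) yields $y_\infty\le y_\infty/3$, so $y_\infty=0$. By Proposition \ref{bvp}, $\dot n$ and hence $\ddot n$ are bounded, so $\dot n\to0$ by Barbalat's lemma.
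\end{proof}

Since (\ref{mpc}) is a feedback, it tolerates small unannounced forces. This margin, unlike the bounds above, depends on the size of the forcing.

\begin{corollary}
In Proposition \ref{loop}, let $\gamma$ be bounded. There is $\delta_0>0$ such that, if any unknown signal bounded by $\delta_0$ is added to the forcing, then (\ref{mpc}) stays feasible, the bar stays upright, and $\|\xi_k\|\le C_0e^{-T}$.
\end{corollary}
\begin{proof}
Let $\rho:=\max(B+5,D(n(0),\bar n))$. Suppose that Lemma \ref{feas} applies at $t_k$ and that $D(n(t_k),\bar n)\le\rho+1$. Then $\|\xi_k\|\le4\varepsilon\le1$. By Lemma \ref{comp}(ii), the plan $m$ stays within distance $\rho+1$ of $\bar n$. Likewise, the upright solution with the same forcing and both ends at $\bar n$ stays within distance $B+1$ of $\bar n$. Comparing the two by Proposition \ref{decay} gives $D(m(t_{k+1}),\bar n)\le\rho$.

The speed of $m$ is bounded independently of $k$. By Gronwall's inequality, there is $\delta_0$, independent of $k$, for which the disturbed motion on $[t_k,t_{k+1}]$ and its uncorrected continuation up to $t_k+T$ stay within distance $1$ of $m$. Both assumptions then hold at $t_{k+1}$.
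\end{proof}

\begin{remark}\label{scale}
Suppose only that $\gamma_v\ge g_0$, where $0<g_0\le1$. In the time variable $\sqrt{g_0}\,t$, the forcing is $\gamma/g_0$ and the preview is $\sqrt{g_0}\,T$. If $\sqrt{g_0}\,T\ge T_0$, Proposition \ref{loop} applies in that variable. In the original time, the correction $w:=\ddot\xi$ satisfies
\begin{equation}\label{wbound}
|w|,\ |\dot w|,\ |\ddot w|\le C_0e^{-\sqrt{g_0}\,T}\min(B,1).
\end{equation}
\end{remark}

\subsection{Presence of Attitude Dynamics}

The direction of a small horizontal correction can change abruptly. As in the thrust mapping of \cite{NG}, the remedy is to keep the total thrust away from zero.

\begin{lemma}\label{att}
Let $f$ be of class $C^2$ and nowhere zero. Suppose that $f(0)$ is a positive multiple of $e_v$ and $\dot f(0)=0$. Starting from the rest state, the UAV can produce $f$ exactly and causally, with $u_1=|f|$ and
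\begin{equation}\label{torque}
|u_2|\le\frac{|\ddot f|}{|f|}+2\frac{|\dot f|^2}{|f|^2}.
\end{equation}
\end{lemma}
\begin{proof}
Give the UAV the spatial angular velocity $\varpi=f\times\dot f/|f|^2$. Both $Re_v$ and $f/|f|$ solve $\dot q=\varpi\times q$ with $q(0)=e_v$, so they coincide. Here $\Omega=R^T\varpi$ and $\dot\Omega=R^T\dot\varpi$, so the normalized torque is at most $|\dot\varpi|+|\varpi|^2$. Finally, $|\varpi|\le|\dot f|/|f|$ and $|\dot\varpi|\le|\ddot f|/|f|+|\dot f|^2/|f|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Set
\[
\kappa=1+1/Q,\qquad \delta=C_0e^{1-T}\mu,\qquad f_0=3\kappa\delta .
\]
The assumption on $T$ gives $\mu e^{-T}\le e^{-C}U/\kappa^2$ and $\kappa e^{-T/2}\le e^{-C/2}$. Since $Te^{-T/2}\le1$, a large enough absolute $C$ ensures
\[
T\ge T_0+1,\qquad 4\kappa\delta\le U,\qquad f_0T\le1 .
\]
Choose $\bar n=e_v$ and $\bar f=f_0e_v$. Then $g_0=1-f_0$ and $\sqrt{g_0}\,T\ge(1-f_0)T\ge T-1$. The uncorrected motion rests at $e_v$ on $[0,T]$, and $b=a$, so $B\le A$.

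By Proposition \ref{loop} and Remark \ref{scale}, the thrust $f=f_0e_v-w$ keeps the bar upright, with $|w|,|\dot w|,|\ddot w|\le\delta$. Since $w$ is horizontal,
\[
f_0\le|f|\le f_0+\delta\le U .
\]
Also $w(0)=\dot w(0)=0$. Lemma \ref{att} realizes $f$ with
\[
|u_2|\le\frac1{3\kappa}+\frac2{9\kappa^2}\le\frac1\kappa\le Q .
\]
The inputs on $[t_k,t_{k+1}]$ use $a$ only up to the time $t_k+T$.
\end{proof}

With the UGV at rest, a direction $\bar n\in\Sp$ can be held in equilibrium exactly when $\sqrt{1-\bar n_v^2}\le U$. In the plane this gives the interval of inclinations found in \cite{NG}. The next result reaches every direction for which the inequality is strict.

\begin{theorem}
Let $U,Q>0$, and let $\bar n\in\Sp$ satisfy $\sqrt{1-\bar n_v^2}<U$. There are a finite $T$, depending only on $U$, $Q$ and $\bar n$, and a strategy with preview $T$ that is safe from the rest state for $A=\infty$. Under this strategy, $n\to\bar n$ and $\dot n\to0$ whenever $a\to0$.
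\end{theorem}
\begin{proof}
Decreasing $U$ if needed, assume $U<1$. Put $f_\infty=e_v-\bar n_v\bar n$ if $\bar n\ne e_v$, and $f_\infty=\frac U2e_v$ otherwise. In both cases $e_v-f_\infty$ is parallel to $\bar n$. Every point of the segment from $\frac U2e_v$ to $f_\infty$ has a positive vertical part and a norm below $U$.

Let $\bar f$ equal $\frac U2e_v$ up to the time $T$, then run smoothly along this segment, and then stay at $f_\infty$. Choose the transition, independently of $T$, so slow that the right side of (\ref{torque}) for $\bar f$ is at most $Q/2$.

The uncorrected motion rests at $e_v$ on $[0,T]$, so Remark \ref{scale} applies with $g_0=1-U$. By (\ref{wbound}), for large $T$ the thrust $\bar f-w$ is nowhere zero and respects both saturations, uniformly in $a$. After the transition $b=a$, and Proposition \ref{loop}(ii) gives the convergence.
\end{proof}

In particular, if the UGV reaches $\bar x$ with vanishing acceleration, as it does under the saturated law of \cite{NG}, the bar reaches the pose $(\bar x,\bar n)$. The motion of the UGV is delayed by $T$ and is otherwise unchanged.

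\section{Necessity of the Preview}\label{secLower}

The lower bound holds even if the thrust can be reoriented instantly, and it only uses a single step in the acceleration.

\begin{proposition}\label{lower}
Let $T\ge0$, $A\in(0,\infty]$ and $\mu=\min(A,1)$. For every initial state and every rule with preview $T$ that produces $|f|\le\mu e^{-T}/30$, some admissible $a$ makes the bar reach the ground.
\end{proposition}
\begin{proof}
See Appendix \ref{appLower}.
\end{proof}

Theorem \ref{main}(ii) follows at once. For $T=0$ and $U\le1/30$, safety requires $A<30U$. Without preview, a weak UAV thus forces the acceleration of the UGV to be proportionally small.

\section{UGV Control}

The correction can also be produced by the UGV. Remove the thrust and regard $\ddot x$ as the input. The system is then a planar or spherical inverted pendulum on a cart.

\begin{theorem}
Let $T\ge T_0$. Let $x_r$ be any horizontal reference with locally bounded acceleration and $\ddot x_r=0$ on $[0,T]$. Start from $n=e_v$, $\dot n=0$, $x=x_r$, $\dot x=\dot x_r$. There is a law with preview $T$ that keeps the bar upright and ensures, for $j=0,\dots,4$,
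\[
|(x-x_r)^{(j)}|\le C_0e^{-T}\min(\sup|\ddot x_r|,1).
\]
The bound for $j=2$ is optimal up to an absolute factor: no law with preview $T$ keeps the bar upright with $|\ddot x-\ddot x_r|\le e^{-T}\min(A,1)/30$ for all such references with $|\ddot x_r|\le A$, where $A>0$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{loop} with $\gamma=e_v+\ddot x_r$ and $\bar n=e_v$, and set $x=x_r+\xi$. For the converse, apply Proposition \ref{lower} with $a=\ddot x_r$ and $f=\ddot x_r-\ddot x$.
\end{proof}

\section{Conclusions}

For a bar carried by a UGV and a weak UAV, preview can replace thrust at the exponential rate set by the natural frequency of the bar, and at no better rate. Once $a_{max}$ exceeds $g$, increasing it further changes the required preview by at most a bounded amount.

The additive constant in Theorem \ref{main} has not been determined, and the value given by the proof is too large to serve as a design rule. The results also assume ideal joints and a UGV able to follow its announced trajectory. Bodies with axial inertia in three dimensions are not covered, since gyroscopic terms are absent from Lemma \ref{comp}.

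\begin{thebibliography}{99}
\bibitem{NG} T. Nguyen and E. Garone, ``Proof of control of a UAV and a UGV cooperating to manipulate an object,'' arXiv:1602.08987, 2016.
\bibitem{NCG} T. Nguyen, L. Catoire, and E. Garone, ``Proofs of control of a quadrotor and a ground vehicle manipulating an object,'' arXiv:1805.03550, 2018.
\bibitem{CR} R. Courant and H. Robbins, \emph{What is Mathematics?} Oxford University Press, 1941.
\bibitem{HSF} J. Hauser, A. Saccon, and R. Frezza, ``On the driven inverted pendulum,'' in \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.
\bibitem{Pol} I. Yu. Polekhin, ``Examples of topological approach to the problem of inverted pendulum with moving pivot point,'' \emph{Nelin. Dinam.}, vol. 10, 2014; arXiv:1407.4787.
\bibitem{BK} S. V. Bolotin and V. V. Kozlov, ``Calculus of variations in the large, existence of trajectories in a domain with boundary, and Whitney's inverted pendulum problem,'' \emph{Izv. Math.}, vol. 79, pp. 894--901, 2015.
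\bibitem{CT} L. Consolini and M. Tosques, ``On the exact tracking of the spherical inverted pendulum via a homotopy method,'' \emph{Systems Control Lett.}, vol. 58, pp. 1--6, 2009.
\bibitem{Srz} R. Srzednicki, ``On periodic solutions in the Whitney's inverted pendulum problem,'' \emph{Discrete Contin. Dyn. Syst. Ser. S}, vol. 12, 2019.
\bibitem{SS} N. A. Stepanov and M. A. Skvortsov, ``Inverted pendulum driven by a horizontal random force: statistics of the never-falling trajectory and supersymmetry,'' arXiv:2006.13819, 2020.
\bibitem{MCF} R. H. Middleton, J. Chen, and J. S. Freudenberg, ``Tracking sensitivity and achievable $H_\infty$ performance in preview control,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{DCP} S. Devasia, D. Chen, and B. Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Automat. Control}, vol. 41, 1996.
\bibitem{LNM} G. Liu, D. Ne\v{s}i\'c, and I. Mareels, ``Non-linear stable inversion-based output tracking control for a spherical inverted pendulum,'' \emph{Int. J. Control}, vol. 81, 2008.
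\bibitem{ZD} Q. Zou and S. Devasia, ``Precision preview-based stable-inversion for nonlinear nonminimum-phase systems: the VTOL example,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{JK} W. J\"ager and H. Kaul, ``Uniqueness and stability of harmonic maps and their Jacobi fields,'' \emph{Manuscripta Math.}, vol. 28, 1979.
\bibitem{Kel} J. B. Keller, ``On solutions of $\Delta u=f(u)$,'' \emph{Comm. Pure Appl. Math.}, vol. 10, 1957.
\bibitem{Oss} R. Osserman, ``On the inequality $\Delta u\ge f(u)$,'' \emph{Pacific J. Math.}, vol. 7, 1957.
\bibitem{MRRS} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: stability and optimality,'' \emph{Automatica}, vol. 36, 2000.
\bibitem{Sus} H. J. Sussmann, ``A continuation method for nonholonomic path-finding problems,'' in \emph{Proc. 32nd IEEE Conf. Decision and Control}, 1993.
\end{thebibliography}

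\appendices

\section{Proof of Lemma \ref{comp}}\label{appComp}

\emph{(i)} Let $\tilde z$ and $\tilde\lambda$ be the height and multiplier of $\tilde n$. Put $v=n-\tilde n$, $\rho=|v|$ and $\lambda_0=(\lambda+\tilde\lambda)/2$. Since $v\cdot n=-v\cdot\tilde n=\rho^2/2$ and $|\dot\rho|\le|\dot v|$,
\[
\rho\ddot\rho\ge v\cdot\ddot v=\lambda_0\rho^2-v\cdot(\gamma-\tilde\gamma).
\]
Hence $\ddot\rho\ge\lambda_0\rho-|\gamma-\tilde\gamma|$ wherever $\rho>0$. By (\ref{height}),
\begin{align*}
\frac{\ddot h}{h}&=\frac12\Big(\frac{\ddot z}{z}+\frac{\ddot{\tilde z}}{\tilde z}\Big)-\frac14\Big(\frac{\dot z}{z}-\frac{\dot{\tilde z}}{\tilde z}\Big)^2\\
&\le\lambda_0-\frac{\gamma_v}{2}\Big(\frac1z+\frac1{\tilde z}\Big)\le\lambda_0-\frac1h .
\end{align*}
Since $y=\rho/h$,
\[
\frac{d}{dt}(h^2\dot y)=h\ddot\rho-\ddot h\rho\ge\rho-h|\gamma-\tilde\gamma|,
\]
which is (\ref{key}).

\emph{(ii)} Otherwise $y$ has an interior maximum that exceeds $\sup|\gamma-\tilde\gamma|$. There $\dot y=0$, and (\ref{key}) makes $\dot y$ positive immediately afterwards, a contradiction.

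\emph{(iii)} Suppose $|\gamma-\tilde\gamma|\le\beta$ on $[t_0,\infty)$. At any time $t\ge t_0$ with $y>\beta$, one must have $\dot y<0$. Otherwise $h^2\dot y$ would become positive and keep increasing, and $y$ would be unbounded because $h\le1$. Thus either $y\le\beta$ from some time on, or $y$ decreases to a limit that is at least $\beta$.

Since $n$ stays in a compact ball, $h$ is bounded away from zero. If the limit exceeded $\beta$, the right side of (\ref{key}) would be bounded below by a positive constant, and $\dot y$ would become positive. Hence $\limsup y\le\beta$.

\section{Proof of Lemma \ref{sens}}\label{appSens}

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line. They do not depend on $\Delta$ until $\Delta$ is fixed in Step 4.

\emph{Step 1: Duality.} Let $\eta$ be tangent at $n(s)$, with $z(s)|\eta|=1$. Varying the final velocity in the direction $\eta$ gives a field $G$ with
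\[
G\cdot n=0,\quad \ddot G=\lambda G+\nu n,\quad G(s)=0,\quad \dot G(s)=\eta,
\]
where $\nu$ is a scalar function. The variation $V$ caused by $\xi$ satisfies $V\cdot n=0$, $V(0)=\dot V(0)=0$ and $\ddot V=\lambda V+\tilde\nu n-\ddot\xi$ for a scalar $\tilde\nu$. Integrating the derivative of $\dot V\cdot G-V\cdot\dot G$ gives
\[
\eta\cdot\mathcal{L}\xi=\int_0^s\ddot\xi\cdot G\,dt .
\]
It suffices to find, for each such $\eta$, some $\xi\in\HH$ with
\begin{equation}\label{goal}
\|\xi\|\le C,\qquad \int_0^s\ddot\xi\cdot G\,dt\ge c\,e^{s}.
\end{equation}
Indeed, the image under $\mathcal{L}$ of the closed unit ball is compact and convex. By (\ref{goal}), it then contains the tangent ball of Euclidean radius $(c/C)e^sz(s)$.

\emph{Step 2: A monotone quantity.} Put $Y=G/z$ and $E=-z^2Y\cdot\dot Y$. By (\ref{height}), $\frac{d}{dt}(z^2\dot Y)=\gamma_vzY+z\nu n$. Since $Y\cdot n=0$,
\begin{equation}\label{Edot}
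-\dot E=z^2|\dot Y|^2+\gamma_vz|Y|^2 .
\end{equation}
As $E(s)=0$ and $\dot Y(s)\ne0$, it follows that $E>0$ and $Y\ne0$ on $[0,s)$. From (\ref{Edot}), $E\le z^2|Y||\dot Y|$ and $z\le1$, one obtains
\begin{equation}\label{logs}
-\frac{\dot E}{E}\ge\frac{2}{\sqrt z}\ge2,\qquad -\frac{\dot E}{E}\ge\frac{|\dot Y|}{|Y|},
\end{equation}
\begin{equation}\label{sizes}
-\frac{d}{dt}|Y|^2\ge2E,\qquad \int_t^s|G|^2\le E(t).
\end{equation}
Let $P=E/|Y|=-z^2\frac{d}{dt}|Y|$. Then
\[
-\dot P\,|Y|=-\dot E-z^2\Big(\frac{d}{dt}|Y|\Big)^2\ge0,
\]
and $P\to z(s)|\eta|=1$ as $t\to s$. Hence $P\ge1$, $|Y(t)|\ge s-t$ and $E(s-1)\ge1$. By (\ref{logs}),
\begin{equation}\label{E1}
E(1)\ge e^{2(s-2)} .
\end{equation}

\emph{Step 3: A smooth horizontal test function.} The field $G$ may oscillate quickly or be nearly vertical. By (\ref{logs}), either behavior makes $E$ larger at earlier times, and this compensates for the loss. To quantify this, the usual point-picking argument is used.

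Let $r\in(0,1]$ maximize $t^{33}E(t)$ on $[0,1]$. Then
\begin{equation}\label{pick}
r^{33}E(r)\ge E(1),
\end{equation}
and $\log E$ decreases by at most $33\log2<24$ on $[r/2,r]$. By (\ref{sizes}), $|Y|^2\ge rE(r)/2$ on $[r/2,3r/4]$. Set
\[
\zeta=(r/192)^2,\qquad N=\lceil48/\zeta\rceil,\qquad \ell=\frac r{4N}\ge c\,r^3 .
\]
Divide $[r/2,3r/4]$ into $N$ intervals of length $\ell$. On one of them, say $I=[\tau,\tau+\ell]$, $\log E$ decreases by at most $24/N\le\zeta/2$.

By (\ref{logs}), $\int_Iz^{-1/2}dt\le12/N=48\ell/r$. Thus $z\ge\zeta$ on $I$ outside a set of measure at most $\ell/4$. Also by (\ref{logs}), the unit vector $Y/|Y|$ varies by at most $\zeta/2$ on $I$.

A unit vector orthogonal to $n$ has a horizontal part of length at least $z$. Applying this at a point of $I$ where $z\ge\zeta$ gives a horizontal unit vector $e_h$ such that
\[
e_h\cdot Y\ge\tfrac12\zeta|Y|\quad\text{on }I .
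\]
Fix a smooth $\chi:\mathbb{R}\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Define
\[
w(t)=\ell^3\,\chi\Big(\frac{t-\tau}{\ell}\Big)e_h .
\]
Then $\|w\|_{C^3}\le C$ and $w\cdot G\ge0$. The set where the cutoff equals $1$ and $z\ge\zeta$ has measure at least $\ell/4$. Hence, by (\ref{pick}),
\begin{equation}\label{pair}
\begin{aligned}
\int w\cdot G\,dt&\ge\frac{\ell^4\zeta^2}{8}\sqrt{\frac{rE(r)}2}\\
&\ge c\sqrt{r^{33}E(r)}\ge c\sqrt{E(1)} .
\end{aligned}
\end{equation}

\emph{Step 4: Returning to zero.} Let $\xi_0(t)=\int_0^t(t-t')w(t')\,dt'$. On $[1,\Delta]$ this function is affine, with slope at most $C$ and size at most $C\Delta$. Fix a smooth $\chi_1$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$, and put
\[
\xi(t)=\chi_1(t-\Delta+1)\,\xi_0(t).
\]
Then $\xi\in\HH$, and $\ddot\xi-w$ is supported in $[\Delta-1,\Delta]$ and bounded by $C\Delta$. By (\ref{sizes}) and (\ref{logs}),
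\begin{align*}
\Big|\int(\ddot\xi-w)\cdot G\,dt\Big|&\le C\Delta\sqrt{E(\Delta-1)}\\
&\le C\Delta e^{2-\Delta}\sqrt{E(1)} .
\end{align*}
Fix an absolute $\Delta\ge3$ for which this is at most half of the last term in (\ref{pair}). Then $\|\xi\|$ is bounded by an absolute constant, and (\ref{goal}) follows from (\ref{E1}).

\section{Proof of Proposition \ref{lower}}\label{appLower}

Put $U=\mu e^{-T}/30$ and suppose that the rule keeps the bar upright for every admissible $a$. Let $\phi$ be the angle between $n$ and $e_v$, and let $q=\phi+|\dot n|$.

\emph{Step 1: The UGV waits.} For $a\equiv0$, equations (\ref{pend}) and (\ref{height}) give
\[
-\ddot z\ge z|\dot n|^2+\sin\phi\,(\sin\phi-U).
\]
If $q>2U$, the right side is at least $U^2/5$. Indeed, if $\phi\ge5U/4$, then $\sin\phi\ge6U/5$. Otherwise $|\dot n|\ge3U/4$ and $z\ge0.99$, while the last term is at least $-U^2/4$. Since $z$ is bounded, there is a time $t_0$ with $q(t_0)\le2U$.

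\emph{Step 2: The UGV announces a step.} Fix a horizontal unit vector $e_h$. Let $a=0$ up to the time $t_0+T$ and $a=\mu e_h$ afterwards. The motion up to $t_0$ is the same as in Step 1. On $[t_0,t_0+T]$ one has $\dot q\le|\dot n|+\sin\phi+U\le q+U$. Therefore
\[
q(t_0+T)\le3Ue^T=\mu/10 .
\]

\emph{Step 3: The bar falls.} Move the origin of time to $t_0+T$. Write $-n\cdot e_h=r\sin\psi$ and $z=r\cos\psi$, with $0<r\le1$ and $|\psi|<\pi/2$. By (\ref{pend}), the angular momentum $W=r^2\dot\psi$ satisfies
\[
\dot W\ge r(\sin\psi+\mu\cos\psi-U).
\]
On $[-\mu/2,\pi/2]$ one has $\sin\psi+\mu\cos\psi\ge3\mu/8$. Since $U\le\mu/30$,
\begin{equation}\label{push}
\dot W\ge r\mu/3\quad\text{whenever }\psi\ge-\mu/2 .
\end{equation}
Initially $|\psi|\le\mu/10$ and $|W|\le\mu/10$. The forcing has norm at most $3/2$, so $\phi\le0.1+3t^2/4<0.3$ on $[0,1/2]$. On that interval $r\ge z\ge0.95$.

As long as $t\le1/2$ and $\psi\ge-\mu/2$, the function $W$ increases, which gives $\dot\psi\ge-\mu/9$ and hence $\psi\ge-\mu/5$. Thus (\ref{push}) applies on all of $[0,1/2]$, and
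\[
W(1/2)\ge-\mu/10+0.95\,\mu/6>0 .
\]
From then on, (\ref{push}) shows that $\psi$ and $W$ both increase, with $\dot\psi\ge W(1/2)$. Hence $\psi$ reaches $\pi/2$ in finite time, which contradicts the assumption that the bar stays upright.

\end{document}
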